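\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fh}{\widehat F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Testing Cost of Explicit Regularization through Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj and Bach compute the minimum-norm interpolator of $n$ observations by randomized dual coordinate ascent, with or without acceleration, and ask whether their training guarantees come with gains on testing data. We show that, in the worst case, these guarantees force overfitting. For every $\ell_p$ regularizer with $1<p\le2$ and every small $\rho$, there is a noiseless least-squares problem on which \emph{any} algorithm satisfying a training bound of their form, with factor $\rho$, has testing loss $\Omega_p(\min\{1,1/(\rho n)\})$. This trade-off is tight. For the Euclidean regularizer and arbitrary convex constraints, both of their algorithms attain it: after $s\ge1$ passes, the worst-case testing loss of the averaged iterate is $\Theta(\min\{1,s/n\})$ without acceleration and $\Theta(\min\{1,s^2/n\})$ with acceleration. This optimality is fragile. For a mirror map with condition number $1+o(1)$, the non-averaged iterates of both algorithms have testing loss at least $e^s/n$, up to logarithmic factors, for $4\le s\le\log n$, whereas full-batch dual ascent attains the trade-off for every strongly convex mirror map. Our examples use vector-valued observations, in a dimension that can be exponential in $n$.
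\end{abstract}

\section{Introduction}
A model that can fit its training data exactly can usually do so in many ways, and the choice among them determines how well it predicts. \citet{RB} proposed to make this choice explicit. Given observations $(x_i,\Y_i)$ and a strongly convex regularizer $\psi$, they solve
\begin{equation}\label{eq:primal}
\min_{\theta\in\R^d}\psi(\theta)\quad\text{subject to}\quad x_i^\top\theta\in\Y_i,\qquad i=1,\dots,n,
\end{equation}
by randomized coordinate ascent on the dual. After $s$ passes over the data, the Bregman divergence to the solution is $O(1/s)$, or $O(1/s^2)$ with acceleration, with a constant governed by the size of the dual solution. These are training guarantees. Their experiments also show gains from acceleration on testing data, and they leave open whether such gains can be proved.

We ask how far the two kinds of guarantee can be combined: how small can the testing loss be for an algorithm that approaches the solution of Eq.~\eqref{eq:primal} at a given rate, and do the algorithms of Raj and Bach reach that limit? Our contributions are the following.
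\begin{itemize}
\item[(a)] We prove a lower bound for all algorithms and all $\ell_p$ regularizers, $1<p\le2$. A training bound with a small factor $\rho$ forces a worst-case testing loss of order $\min\{1,1/(\rho n)\}$ (Theorem~\ref{thm:tradeoff}). This order is attainable for every strongly convex mirror map (Proposition~\ref{prop:baseline}).
\item[(b)] For the Euclidean regularizer, we show that dual coordinate ascent is stable on arbitrary convex sets, even with acceleration. This determines the worst-case testing loss of the averaged iterates of both algorithms, up to constants, at every iteration (Theorem~\ref{thm:euclid}). Acceleration never lowers its order, and brings it to a constant after $\sqrt n$ passes instead of $n$.
\item[(c)] We construct a nearly Euclidean mirror map and a least-squares problem on which the non-averaged iterates of both algorithms reach testing loss $1/\mathrm{polylog}(n)$ after $\log n$ passes. For a randomly selected iterate, the growth $e^s/n$ is tight up to logarithmic factors (Theorem~\ref{thm:mirror}).
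\end{itemize}
The examples use the general formulation of Raj and Bach, in which $x_i$ is a matrix. They do not apply to the perceptron: for scalar predictions, uniform convergence rules out this kind of overfitting \citep{SST}.

\subsection{Related work}
\paragraph{Dual coordinate ascent.} The training bounds of \citet{RB} rest on rates for proximal coordinate descent \citep{LX,FR,LLX}. Randomized and accelerated Dykstra algorithms are also studied by \citet{NF}. \citet{WWL} analyze the stability of coordinate descent on the primal variables. In the dual, a coordinate is an observation, and a different argument is needed.

\paragraph{Stability.} Our polynomial upper bounds use the leave-one-out method \citep{BE,HRS}. Under smoothness and interpolation, \citet{LY} bound the testing loss of $t$ steps of stochastic gradient descent by $O(1/t+t/n^2)$. \citet{ZTZ} prove the lower bound $\Omega(1/t+1/n)$ and conjecture that the growing term can be removed. Euclidean least-squares without acceleration is the case where our setting meets theirs, and there Theorem~\ref{thm:euclid} shows that it cannot. \citet{CJY} prove a trade-off between convergence speed and uniform stability. An unstable algorithm may still predict well, whereas Theorem~\ref{thm:tradeoff} bounds the testing loss itself.

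\paragraph{Acceleration and mirror maps.} Nesterov's method is polynomially stable on quadratics \citep{CJY} and can be exponentially unstable on general smooth convex losses \citep{AK21}. Added regularization restores stability \citep{AK22}. \citet{VSSK} show that mirror descent with a well-conditioned mirror map can amplify a perturbation of its initial point exponentially. In Theorem~\ref{thm:mirror} the full-batch method generalizes, and the overfitting is caused by sampling.

\paragraph{Overfitting in convex problems.} Empirical minimizers can fail in high dimension \citep{SSSS,Fel,BL}, and so can gradient methods on non-smooth losses \citep{AKL,VKL}. From the last two papers we borrow the idea of recording the observed sample in the iterate. The coupon-collector time $n\log n$ also appears in \citet{VKL}. The flow on subsets in the proof of Theorem~\ref{thm:tradeoff} is inspired by the learning graphs of \citet{Bel}.

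\section{Dual Algorithms for Random Data}
We write $|\cdot|$ for the Euclidean norm, and $\lesssim,\gtrsim,\asymp$ for comparisons up to universal constants. Throughout, $n\ge2$, $t$ counts iterations, and $s=t/n$. A \emph{problem} consists of the following objects, in arbitrary finite dimensions $d$ and $k$.
\begin{itemize}
\item Mirror map: $\psi:\R^d\to\R$ is differentiable and $1$-strongly convex for a norm $\|\cdot\|$, with $\psi(0)=\min\psi=0$. Its Bregman divergence is $D_\psi$.
\item Data: a distribution of pairs $(x,\Y)$, where $\Y\subset\R^k$ is closed and convex, and $x\in\R^{d\times k}$ satisfies $|x^\top\theta|\le\|\theta\|$ for all $\theta$.
\item Interpolation: some $\theta^\circ$ with $\psi(\theta^\circ)\le\frac12$ satisfies $x^\top\theta^\circ\in\Y$ almost surely.
\end{itemize}
The problem is \emph{Euclidean} if $\|\cdot\|=|\cdot|$ and $\psi=\frac12|\cdot|^2$. It is a \emph{least-squares} problem if $\Y=\{x^\top\theta^\circ\}$. The sample consists of $n$ independent observations. With $d_i(\theta)=d(x_i^\top\theta,\Y_i)$, the testing and training losses are
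\[
F(\theta)=\tfrac12\,\E\, d(x^\top\theta,\Y)^2,\qquad \Fh(\theta)=\frac1{2n}\sum_{i=1}^n d_i(\theta)^2 .
\]
Since $F(0)\le\frac12$, a testing loss of constant order is as large as that of not learning at all.

\subsection{From training guarantees to testing lower bounds}
Let $\sigma_i$ be the support function of $\Y_i$. We use the dual variable $\lambda=\alpha/n$, where $\alpha$ is that of \citet{RB}, and set
\[
u(\lambda)=-\sum_i x_i\lambda_i,\qquad \theta(\lambda)=\nabla\psi^*(u(\lambda)),\qquad G(\lambda)=-\sum_i\sigma_i(\lambda_i)-\psi^*(u(\lambda)).
\]
Let $\theta^\star$ solve Eq.~\eqref{eq:primal}, let $\lambda^\star$ be the maximizer of $G$ of least Euclidean norm, and define
\[
\C=|\lambda^\star|^2+2\psi(\theta^\star).
\]
We say that an estimator $\hat\theta$, possibly randomized, has \emph{training factor} $\rho$ if
\[
\E\big[D_\psi(\theta^\star,\hat\theta)\mid\text{sample}\big]\le\rho\,\C
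\]
for every sample for which $\lambda^\star$ exists. Proposition~1 of \citet{RB} states that $D_\psi(\theta^\star,\theta(\lambda))\le G(\lambda^\star)-G(\lambda)$. After $t$ steps, the expectation of this dual gap is at most
\begin{equation}\label{eq:known}
\frac{\C}{2(1+s)}\quad\text{for coordinate ascent},\qquad \frac{2\,\C}{(1+s)^2}\quad\text{with acceleration},
\end{equation}
by \citet{LX} and \citet{FR} respectively. The last iterates thus have training factors of order $1/s$ and $1/s^2$. Our first result gives the cost of any guarantee of this form.

\begin{theorem}\label{thm:tradeoff}
Let $1<p\le2$ and $0<\rho\le10^{-4}(p-1)$. For every $n$ there is a least-squares problem with $\|\cdot\|=\|\cdot\|_p$ and $\psi=\frac1{2(p-1)}\|\cdot\|_p^2$ on which every estimator with training factor $\rho$ satisfies
\[
\E F(\hat\theta)\gtrsim(p-1)^2\min\Big\{1,\frac1{\rho n}\Big\}.
\]
\end{theorem}

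The estimator may have unlimited computing power and may even know the distribution. In particular, $\theta^\star$ itself can have a testing loss of constant order.

The proof is in Appendix~\ref{app:tradeoff}. Coordinates are indexed by sets of at most $m\asymp\min\{n,1/\rho\}$ possible observations, and observation $j$ ties coordinate $T$ to coordinate $T\cup\{j\}$. The interpolator spreads constant mass over the subsets of the sample, which costs $m/n$ on a new observation. A flow on these subsets shows that $\C\lesssim m$, so the training guarantee forces the estimator to follow it.

\subsection{Baselines: two methods that attain the bound}
We use the following standard lemma.
\begin{lemma}\label{lem:loo}
If, for each $j$, the random vector $\hat\theta^j$ is independent of the $j$-th observation, then
\[
\E F(\hat\theta)\le4\,\E\Fh(\hat\theta)+\frac3n\sum_{j}\E\|\hat\theta-\hat\theta^j\|^2 .
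\]
\end{lemma}
\begin{proof}
The distances are $1$-Lipschitz in $\theta$. Hence $F(\hat\theta)\le2F(\hat\theta^j)+\|\hat\theta-\hat\theta^j\|^2$, and $\E F(\hat\theta^j)=\frac12\E d_j(\hat\theta^j)^2\le\E d_j(\hat\theta)^2+\E\|\hat\theta-\hat\theta^j\|^2$. Average over $j$.
\end{proof}

Let $\Pi_i$ be the projection onto $\Y_i$. Full-batch dual ascent is the proximal gradient method with step $1/n$. It starts at $\lambda_0=0$ and updates all blocks by
\[
n\lambda_{t+1,i}=(\mathrm{Id}-\Pi_i)\big(n\lambda_{t,i}+x_i^\top\theta(\lambda_t)\big).
\]
For least-squares, this is mirror descent on $\Fh$ with unit step.

\begin{proposition}\label{prop:baseline}
The following statements hold for every problem.
\begin{itemize}
\item[(a)] For full-batch dual ascent and $\tau$ uniform on $\{0,\dots,t-1\}$, the point $\theta(\lambda_\tau)$ has training factor $n/t$ and expected testing loss at most $\min\{\frac12,\,2/t+12t/n^2\}$.
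\item[(b)] For $0<\rho\le1$, the strongly convex version of accelerated coordinate ascent, applied to $G-\frac\rho2|\cdot|^2$ for $O(n\rho^{-1/2}\log(2n/\rho))$ steps, has training factor $\rho$ and expected testing loss at most $11/(\rho n)$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:baseline}. Part (a) with $t=\lceil n/\rho\rceil$ shows that Theorem~\ref{thm:tradeoff} is tight for each fixed $p$. Part (b) follows from the usual stability of penalized minimizers, and reaches the same trade-off at nearly the accelerated cost.

\subsection{Randomized and accelerated coordinate ascent}
We write the two algorithms of \citet{RB} in the common form of \citet{FR}, with all block smoothness constants set to their upper bound $1$. Let $\gamma_0=1/n$. The \emph{plain} algorithm keeps $\gamma_t=1/n$. The \emph{accelerated} one takes the positive root of $\gamma_{t+1}^2=(1-\gamma_{t+1})\gamma_t^2$. Put $c_t=n\gamma_t$ and $\lambda_0=z_0=0$. At step $t$, define
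\begin{equation}\label{eq:alg1}
y_t=(1-\gamma_t)\lambda_t+\gamma_tz_t,\qquad \theta_t=\theta(y_t),\qquad \Delta_{t,i}=x_i^\top\theta_t-\Pi_i(c_tz_{t,i}+x_i^\top\theta_t).
\end{equation}
Draw $i_t$ uniformly and independently, let $g_t$ equal $\Delta_{t,i_t}$ in block $i_t$ and zero elsewhere, and set
\begin{equation}\label{eq:alg2}
\lambda_{t+1}=y_t+g_t,\qquad z_{t+1}=z_t+g_t/c_t .
\end{equation}
In the plain case $\lambda_t=y_t=z_t$, and for least-squares the method is stochastic mirror descent \citep[Lemma~2]{RB}.

We consider three outputs. The \emph{last iterate} is $\theta(\lambda_t)$, to which Eq.~\eqref{eq:known} applies. The \emph{random iterate} $\hat\theta_t$ equals $\theta_\tau$, where $\tau\in\{0,\dots,t-1\}$ is drawn with probability proportional to $1/c_\tau$. The \emph{averaged iterate} $\bar\theta_t$ is the mean of $\hat\theta_t$ over $\tau$. Finally, let
\[
B_t=1+s\quad\text{(plain)},\qquad B_t=(1+s)^2\quad\text{(accelerated)}.
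\]

\begin{theorem}\label{thm:euclid}
For both algorithms and all $t\ge1$, the supremum over Euclidean problems satisfies
\[
\sup\E F(\bar\theta_t)\asymp\sup\E F(\hat\theta_t)\asymp\min\Big\{1,\ \frac1t+\frac{B_t}n\Big\}.
\]
The lower bound holds already for least-squares, and also for the last iterate. For $t\ge n$, all three outputs have training factor $O(1/B_t)$ on Euclidean problems.
\end{theorem}

For the accelerated algorithm, the rate is $\min\{1,1/t+t^2/n^3\}$. After the first pass, the two algorithms therefore move along the same optimal curve, that of Theorem~\ref{thm:tradeoff}, and acceleration moves along it faster.

The proof is in Appendix~\ref{app:euclid}. Its main step compares two runs on samples that differ in one observation. Although the accelerated iteration is nonlinear, the sets enter the comparison only through the monotonicity of their normal cones. This excludes the exponential instability that affects primal acceleration.

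\section{Non-Euclidean Mirror Maps}
The training bounds in Eq.~\eqref{eq:known} and the testing bounds in Proposition~\ref{prop:baseline} hold for every mirror map. The upper bound of Theorem~\ref{thm:euclid} does not survive even a vanishing perturbation of the Euclidean one.

\begin{theorem}\label{thm:mirror}
The following statements hold for both algorithms.
\begin{itemize}
\item[(a)] For every problem with $\psi\le\frac\kappa2\|\cdot\|^2$ and all $n\le t\le n\log n$,
\[
\E F(\hat\theta_t)\le C_\kappa\,\frac{e^{s}\log n}{n},
\]
where $C_\kappa$ depends only on $\kappa$.
\item[(b)] For every sufficiently large $n$ there is a least-squares problem, with $\|\cdot\|=|\cdot|$ and with $\nabla\psi$ Lipschitz of constant $1+O((\log n)^{-4})$, such that for all $4n\le t\le n\log n$,
\[
\min\big\{\E F(\hat\theta_t),\ \E F(\theta(\lambda_t))\big\}\gtrsim\frac{e^{s}}{n(\log n)^{33}}.
\]
\end{itemize}
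\end{theorem}

We have not optimized the power of the logarithm. At $t=\lfloor n\log n\rfloor$, stochastic mirror descent has testing loss at least $1/\mathrm{polylog}(n)$ on this problem. A random iterate of full-batch mirror descent, with the same step and the same number of iterations, has testing loss $O(\log n/n)$ by Proposition~\ref{prop:baseline}.

The proof is in Appendix~\ref{app:mirror}. Some coordinates record the set $T$ of observations seen so far, and one coordinate changes sign at random because of sampling. The mirror map passes this oscillation to a block of coordinates reserved for $T$. The block is penalized weakly by the observations in $T$ and fully by all others. After $s$ passes, $T$ stays unchanged for about $e^s$ steps, and each of them adds about $1/n$ to the testing loss.

\section{Conclusion}
In the worst case, a training factor $\rho$ costs a testing loss of order $\min\{1,1/(\rho n)\}$. The averaged algorithms of Raj and Bach pay exactly this order in Euclidean geometry, and their non-averaged iterates can pay much more for nearby mirror maps. Three questions remain. (1)~For a fixed $p<2$, do the unmodified algorithms attain the trade-off of Theorem~\ref{thm:tradeoff}? (2)~Does the upper bound of Theorem~\ref{thm:euclid} hold for the last iterate? (3)~How small can the dimension of the examples be if general convex sets are allowed?

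\appendix
\section{The Trade-off: Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

\subsection{The Euclidean example}
\begin{lemma}\label{lem:example}
For every integer $1\le m\le n/2$ there is a Euclidean least-squares problem, with finite support and $|\theta^\circ|=1$, such that with probability at least $\frac12$ the sample satisfies
\[
\C\le2m\qquad\text{and}\qquad F(\theta)\ge\frac m{192\,n}\big(1-288\,|\theta-\theta^\star|^2\big)\quad\text{for all }\theta .
\]
\end{lemma}
\begin{proof}
Let $N=n^2$. Take an orthonormal basis $(e_T)$ indexed by the sets $T\subset\{1,\dots,N\}$ with $|T|\le m$, and let $\theta^\circ=e_\emptyset$. Define
\[
\pi_0=1,\qquad \pi_\ell=\frac1{2\sqrt{m\ell}}\quad(1\le\ell\le m),\qquad Z=\sum_{\ell=0}^m\pi_\ell\le2,\qquad h_\ell=\sqrt{\pi_\ell\Big/\binom n\ell}.
\]
An observation is given by a uniform label $j\in\{1,\dots,N\}$. Its matrix has one column for each $T\not\ni j$ of size $\ell<m$, namely
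\[
x_{j,T}=\frac{h_{\ell+1}e_T-h_\ell\, e_{T\cup\{j\}}}{\sqrt{h_\ell^2+h_{\ell+1}^2}}.
\]
For fixed $j$ these columns are orthonormal. With probability at least $1-\binom n2/N\ge\frac12$, the $n$ sampled labels are distinct. Assume so, and call their set $S$.

\emph{The interpolator and its multipliers.} Let $v=\sum_{T\subset S,\,|T|\le m}h_{|T|}e_T$. Then $|v|^2=Z$, and $x_{j,T}^\top v=0$ whenever $j\in S$. Hence $e_\emptyset-v/Z$ is feasible. Put
\[
\Phi_\ell=\frac1Z\sum_{\ell'>\ell}\pi_{\ell'}\le\frac12,\qquad E_\ell=\binom n\ell(n-\ell)=\binom n{\ell+1}(\ell+1).
\]
We claim that
\begin{equation}\label{eq:flow}
e_\emptyset-\frac vZ=\sum_{\ell<m}\ \sum_{T\subset S,\,|T|=\ell}\ \sum_{j\in S\setminus T}\frac{\Phi_\ell}{E_\ell}\Big(\frac{e_T}{h_\ell}-\frac{e_{T\cup\{j\}}}{h_{\ell+1}}\Big).
\end{equation}
Indeed, on the right $e_\emptyset$ has coefficient $\Phi_0=1-1/Z$. For $T\subset S$ of size $\ell\ge1$, the coefficient of $e_T$ is $(\Phi_\ell-\Phi_{\ell-1})/(\binom n\ell h_\ell)=-h_\ell/Z$, where $\Phi_m=0$.

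Each bracket in Eq.~\eqref{eq:flow} equals $(h_\ell^{-2}+h_{\ell+1}^{-2})^{1/2}x_{j,T}$. The identity therefore writes a feasible point as $\theta(\lambda)$, which means that $\nabla G(\lambda)=0$. Thus $\theta^\star=e_\emptyset-v/Z$, and
\[
|\lambda^\star|^2\le\sum_{\ell<m}\Phi_\ell^2\Big(\frac1{(n-\ell)\pi_\ell}+\frac1{(\ell+1)\pi_{\ell+1}}\Big)\le\frac14\sum_{\ell<m}\Big(2+2\sqrt{\frac m{\ell+1}}\Big)\le\frac{3m}2 .
\]
Since $|\theta^\star|^2=1-1/Z\le\frac12$, we get $\C\le2m$.

\emph{The testing loss.} Let $W\theta$ be the vector with entries $x_{j,T}^\top\theta/\sqrt{N-n}$, for $j\notin S$ and $T\subset S$ with $|T|<m$. As $N-n\ge N/2$, we have $F(\theta)\ge\frac14|W(\theta-\theta^\circ)|^2$. For $\ell<m$, set
\[
r_\ell=\frac{h_{\ell+1}^2}{h_\ell^2}=\frac{\pi_{\ell+1}}{\pi_\ell}\cdot\frac{\ell+1}{n-\ell}\le\frac{2m}n\le1 .
\]
We have $(x_{j,T}^\top\theta)^2\le2r_{|T|}\theta_T^2+2\theta_{T\cup\{j\}}^2$, and the sets $T\cup\{j\}$ occurring in $W$ are distinct. Therefore
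\[
|W\theta|^2\le\Big(\frac{4m}n+\frac2{N-n}\Big)|\theta|^2\le\frac{6m}n|\theta|^2 .
\]
On the other hand,
\[
|Wv|^2=\sum_{\ell<m}\frac{\pi_\ell r_\ell}{1+r_\ell}\ge\frac1{2n}\sum_{\ell=1}^m\ell\pi_\ell\ge\frac m{6n}.
\]
Since $\theta^\star-\theta^\circ=-v/Z$, we conclude that
\[
|W(\theta-\theta^\circ)|^2\ge\frac{|Wv|^2}{2Z^2}-|W(\theta-\theta^\star)|^2\ge\frac m{48n}-\frac{6m}n|\theta-\theta^\star|^2 .\qedhere
\]
\end{proof}

\subsection{Transfer to $\ell_p$}
Let $\mu=p-1$, $q=p/(p-1)$, and $m=\lfloor\min\{n/2,\,10^{-4}\mu/\rho\}\rfloor\ge1$. The symbols $F,\theta^\star,\lambda^\star$ refer to the problem of Lemma~\ref{lem:example}.

There are linear maps $J_M:\R^d\to\R^M$ with $(1-\eps_M)|v|\le\|J_Mv\|_q\le|v|$ for all $v$, where $\eps_M\to0$. Suitably normalized Gaussian matrices have this property by the law of large numbers. Replace each matrix $x$ by $J_Mx$, keep the targets, and use $\psi=\frac1{2\mu}\|\cdot\|_p^2$ on $\R^M$. The new matrices are admissible because $|J_M^\top\theta|\le\|\theta\|_p$, and the new testing loss is $F(J_M^\top\theta)$. For large $M$, the Hahn--Banach theorem gives $\theta_M^\circ$ with $J_M^\top\theta^\circ_M=e_\emptyset$ and $\|\theta_M^\circ\|_p^2\le2$.

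Fix one of the finitely many samples covered by Lemma~\ref{lem:example}. The new dual objective is
\[
\ip{u(\lambda)}{e_\emptyset}-\tfrac\mu2\|J_Mu(\lambda)\|_q^2,
\]
with $u$ as in the Euclidean problem. It is invariant along $\ker u$. On $(\ker u)^\perp$ it converges locally uniformly to a strictly concave quadratic with maximizer $\lambda^\star/\mu$. Hence its least-norm maximizer and its maximum converge, and the new constant satisfies $\C_M\le3m/\mu^2$ for large $M$. The gradients of the convex functions $v\mapsto\frac\mu2\|J_Mv\|_q^2$ also converge locally uniformly \citep[Theorem~25.7]{Roc}, so the new interpolator satisfies $J_M^\top\theta_M^\star\to\theta^\star$. Fix $M$ so large that also $|J_M^\top\theta_M^\star-\theta^\star|^2\le10^{-4}$ for all these samples.

On each of them, an estimator with training factor $\rho$ satisfies $\E\|\hat\theta-\theta^\star_M\|_p^2\le2\mu\rho\,\C_M\le6\cdot10^{-4}$. Hence $\E|J_M^\top\hat\theta-\theta^\star|^2\le14\cdot10^{-4}<1/576$, and Lemma~\ref{lem:example} gives an overall expected testing loss of at least $m/(768n)$.

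Finally, multiply $\theta_M^\circ$ and the targets by $\sqrt{\mu/2}$, so that $\psi(\theta_M^\circ)\le\frac12$. By homogeneity, training factors are unchanged and testing losses are multiplied by $\mu/2$. The resulting bound $\mu m/(1536n)$ proves the theorem.\qed

\section{Baselines: Proof of Proposition~\ref{prop:baseline}}\label{app:baseline}
Here and below we use the decomposition $\psi(\theta^\circ)-G=f+h$, where
\begin{align*}
f(\lambda)&=\psi^*(u(\lambda))-\ip{u(\lambda)}{\theta^\circ}+\psi(\theta^\circ)=D_\psi(\theta^\circ,\theta(\lambda)),\\
h(\lambda)&=\sum_i\big[\sigma_i(\lambda_i)-\ip{\lambda_i}{x_i^\top\theta^\circ}\big]\ge0 .
\end{align*}
The function $f$ is convex, $1$-smooth in each block and $n$-smooth overall. Moreover $f(0)\le\frac12$, and
\begin{equation}\label{eq:f}
\nabla_if(\lambda)=-x_i^\top(\theta(\lambda)-\theta^\circ),\qquad F(\theta(\lambda))\le\tfrac12\|\theta(\lambda)-\theta^\circ\|^2\le f(\lambda).
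\end{equation}

\paragraph{Part (a).} The vector $n(\lambda_{\tau+1,i}-\lambda_{\tau,i})$ is the difference between $x_i^\top\theta(\lambda_\tau)$ and a point of $\Y_i$. The sufficient increase of a proximal gradient step thus gives
\[
G(\lambda_{\tau+1})-G(\lambda_\tau)\ge\tfrac n2|\lambda_{\tau+1}-\lambda_\tau|^2\ge\Fh(\theta(\lambda_\tau)).
\]
Since $G(0)=0$ and $G\le\frac12$, we get $\sum_\tau\Fh(\theta(\lambda_\tau))\le\frac12$, $|\lambda_\tau|^2\le\tau/n$, and $f(\lambda_\tau)\le\frac12$.

Run the method a second time with $\Y_j$ replaced by $\R^k$. Block $j$ then stays zero, so this run is independent of observation $j$. Write $\delta$ for differences between the runs. The maps $\mathrm{Id}-\Pi_i$ are nonexpansive, $\sum_{i\ne j}x_i\delta\lambda_i=-\delta u-x_j\lambda_j$, and $\ip{\delta u}{\delta\theta}\ge\|\delta\theta\|^2$. Hence
\begin{align*}
\sum_{i\ne j}|\delta\lambda_{\tau+1,i}|^2&\le\sum_{i\ne j}\Big|\delta\lambda_{\tau,i}+\frac1nx_i^\top\delta\theta_\tau\Big|^2\\
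&\le\sum_{i\ne j}|\delta\lambda_{\tau,i}|^2-\frac1n\ip{\delta u_\tau}{\delta\theta_\tau}+\frac2n|\lambda_{\tau,j}|\,\|\delta\theta_\tau\|.
\end{align*}
Summation and the Cauchy--Schwarz inequality give $\sum_{\tau<t}\|\delta\theta_\tau\|^2\le4\sum_{\tau<t}|\lambda_{\tau,j}|^2$. Lemma~\ref{lem:loo} and Eq.~\eqref{eq:f} yield the testing bound.

Now compare with the stationary run at $\lambda^\star$, summing over all blocks. The last term is then absent, and $\ip{\delta u_\tau}{\delta\theta_\tau}\ge D_\psi(\theta^\star,\theta(\lambda_\tau))$. Thus $\sum_\tau D_\psi(\theta^\star,\theta(\lambda_\tau))\le n|\lambda^\star|^2$, which gives the training factor.

\paragraph{Part (b).} The function $G_\rho=G-\frac\rho2|\cdot|^2$ is dual to $\psi+\frac1{2\rho}\sum_id_i^2$. Call the minimizer of the latter $\theta_\rho$. Comparison with $\theta^\circ$ gives $\sum_id_i(\theta_\rho)^2\le\rho$. By strong convexity, deleting term $j$ moves the minimizer by at most $d_j(\theta_\rho)/\rho$. Lemma~\ref{lem:loo} then gives $\E F(\theta_\rho)\le5/(\rho n)$.

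When the smooth part is $L$-smooth in each block and $\rho$-strongly convex, $t$ steps of the method of \citet{LLX} multiply the expected optimality gap by at most $2(1-\sqrt{\rho/L}/n)^t$. Here $L=1+\rho$ and the initial gap is at most $\psi(\theta^\star)$. After the stated number of steps, $\Gamma=\max G_\rho-G_\rho(\lambda)$ therefore has conditional expectation at most $\rho\psi(\theta^\star)/n$. Propositions~1 and~2 of \citet{RB} bound the Bregman divergence to the primal solution by the dual gap, for the constrained and the penalized problem respectively. They give
\[
D_\psi(\theta^\star,\theta(\lambda))\le\tfrac\rho2|\lambda^\star|^2+\Gamma,\qquad \tfrac12\|\theta(\lambda)-\theta_\rho\|^2\le\Gamma .
\]
The first inequality gives the training factor. The second gives $F(\theta(\lambda))\le2F(\theta_\rho)+2\Gamma$, and hence the testing bound.\qed

\section{Coordinate Ascent: Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}
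Set $c_{-1}=1$. For both algorithms, $c_t$ is nonincreasing and
\begin{equation}\label{eq:c}
(1-\gamma_t)/c_t^2\le1/c_{t-1}^2 .
\end{equation}
In the accelerated case, equality holds for $t\ge1$. Also $1/\gamma_{t+1}=\frac12+(\frac14+\gamma_t^{-2})^{1/2}$, which gives $1+\frac t{2n}\le1/c_t\le1+\frac tn$. Consequently, for both algorithms, the probabilities defining $\hat\theta_t$ are nondecreasing in $\tau$ and at most $4/t$, and $\sum_{\tau<t}1/c_\tau\gtrsim nB_t$ when $t\ge n$.

Put $P_{t,i}=x_i^\top\theta_t-\Delta_{t,i}$ and $\tilde z_{t,i}=z_{t,i}+\Delta_{t,i}/c_t$. By Eq.~\eqref{eq:alg1},
\begin{equation}\label{eq:normal}
P_{t,i}\in\Y_i\quad\text{and}\quad \tilde z_{t,i}\text{ is normal to }\Y_i\text{ at }P_{t,i}.
\end{equation}
In one-step computations we drop the index $t$ and mark the next iterate by $+$.

\subsection{Bounds for general mirror maps}
\begin{lemma}\label{lem:momentum}
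The following hold for both algorithms, with deterministic coefficients.
\begin{itemize}
\item[(a)] Each of $y_t$ and $\lambda_t$ has the form $\sum_{\tau<t}H_{t,\tau}g_\tau$ with $1\le H_{t,\tau}\le1+t/n$.
\item[(b)] The difference $y_t-\lambda_t$ is a linear combination of $\lambda_0,\dots,\lambda_t$ whose coefficients have absolute sum at most $2/n$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $z_{t+1}-\lambda_{t+1}=(1-\gamma_t)(z_t-\lambda_t)+(1/c_t-1)g_t$. So the coefficient of $g_\tau$ in $y_t-\lambda_t=\gamma_t(z_t-\lambda_t)$ lies in $[0,\gamma_t/c_\tau]\subset[0,1/n]$. Together with $\lambda_{t+1}=y_t+g_t$, this gives (a).

For (b), let $\zeta_t=\lambda_t-c_{t-1}z_t$ and $\beta_t=(c_t-\gamma_t)/c_{t-1}$. Then $0\le\beta_t\le1-1/n\le1-\gamma_t$, and
\[
\zeta_{t+1}=y_t-c_tz_t=\beta_t\zeta_t+(1-\gamma_t-\beta_t)\lambda_t .
\]
Hence $\zeta_t$ is a convex combination of $0,\lambda_0,\dots,\lambda_{t-1}$. Finally, $y_t-\lambda_t=\frac{\gamma_t}{c_{t-1}}\big((1-c_{t-1})\lambda_t-\zeta_t\big)$ and $\gamma_t/c_{t-1}\le1/n$.
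\end{proof}

\begin{lemma}\label{lem:apriori}
Suppose that $\psi\le\frac\kappa2\|\cdot\|^2$, and let $Q_t=\sum_{\tau<t}\E|g_\tau|^2$. Then $Q_t\le1$ for the plain algorithm and $Q_t\le1+48\kappa^2s$ for the accelerated one. For both,
\[
\E|z_t|^2\le B_t,\qquad \E\Fh(\hat\theta_t)\le2Q_t/t,\qquad \E F(\theta_t)\le13\kappa^2,
\]
and $F(\theta_t)\le C_\kappa e^{C_\kappa s}$ almost surely.
\end{lemma}
\begin{proof}
Let $i$ be the selected block and $R_i=x_i^\top(\theta_t-\theta^\circ)$. Block smoothness gives
\begin{equation}\label{eq:smooth}
f(\lambda^+)\le f(y)-\ip{R_i}{\Delta_i}+\tfrac12|\Delta_i|^2 .
\end{equation}
By Eq.~\eqref{eq:normal}, $P_i\in\partial\sigma_i(\tilde z_i)$, so $c\,(h(z^+)-h(z))\le\ip{R_i-\Delta_i}{\Delta_i}$. Add this to Eq.~\eqref{eq:smooth} and sum over the steps. The terms in $h$ have a nonnegative sum, because $c_\tau$ is nonincreasing, $h\ge0$ and $h(0)=0$. Thus
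\begin{equation}\label{eq:descent}
f(\lambda_t)+\frac12\sum_{\tau<t}|g_\tau|^2\le\frac12+\sum_{\tau<t}\big[f(y_\tau)-f(\lambda_\tau)\big].
\end{equation}
In the plain case the last sum vanishes, so $Q_t\le1$ and $f(\lambda_t)\le\frac12$.

Next, $\frac{c^2}2(|z^+|^2-|z|^2)=c\ip{\tilde z_i}{\Delta_i}-\frac12|\Delta_i|^2$. Since $x_i^\top\theta^\circ\in\Y_i$, Eq.~\eqref{eq:normal} gives $\ip{\tilde z_i}{\Delta_i}\le\ip{\tilde z_i}{R_i}$. With Eq.~\eqref{eq:smooth},
\[
f(\lambda^+)+\tfrac{c^2}2\big(|z^+|^2-|z|^2\big)\le f(y)+c\ip{z_i}{R_i}.
\]
The average of the right-hand side over $i$ is
\[
f(y)-\gamma\ip{\nabla f(y)}z\le f(y-\gamma z)=f((1-\gamma)\lambda)\le(1-\gamma)f(\lambda)+\gamma f(0).
\]
In the plain case, summation gives $\E|z_t|^2\le1+s$. In the accelerated case, equality in Eq.~\eqref{eq:c} shows that $\E[(f(\lambda_t)-f(0))/c_{t-1}^2+\frac12|z_t|^2]$ is nonincreasing. It vanishes at $t=0$, so $\E f(\lambda_t)\le\frac12$ and $\E|z_t|^2\le c_{t-1}^{-2}\le B_t$.

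It remains to control the last sum in Eq.~\eqref{eq:descent}. If $u=\nabla\psi(\theta)$, then $\ip u\theta\ge\psi^*(u)\ge\|u\|_*^2/(2\kappa)$. As $\|\theta^\circ\|\le1$, Eq.~\eqref{eq:f} and the smoothness of $\psi^*$ give
\begin{align}
\|u(\lambda)\|_*&\le2\kappa\big(1+\sqrt{2f(\lambda)}\big),\label{eq:u}\\
f(y)-f(\lambda)&\le\sqrt{2f(\lambda)}\,\|u(y-\lambda)\|_*+\tfrac12\|u(y-\lambda)\|_*^2 .\label{eq:fy}
\end{align}
By Eq.~\eqref{eq:u} and Lemma~\ref{lem:momentum}(b), $(\E\|u(y_\tau-\lambda_\tau)\|_*^2)^{1/2}\le8\kappa/n$. Since $\kappa\ge1$ and $n\ge2$, Eq.~\eqref{eq:fy} gives $\E[f(y_\tau)-f(\lambda_\tau)]\le24\kappa^2/n$. This proves the bounds on $Q_t$ and $\E F(\theta_t)$.

Without expectations, the same inequalities give $f(y_\tau)-f(\lambda_\tau)\le\frac{C_\kappa}n(1+\max_{\tau'\le\tau}f(\lambda_{\tau'}))$. The almost sure bound follows from Eq.~\eqref{eq:descent} and Gr\"onwall's lemma. Finally, $d_i(\theta_\tau)\le|\Delta_{\tau,i}|$, so $\E\Fh(\theta_\tau)\le\frac12\E|g_\tau|^2$, and the probabilities defining $\hat\theta_t$ are at most $4/t$.
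\end{proof}

\subsection{Stability in the Euclidean case}
\begin{lemma}\label{lem:stable}
Consider a Euclidean problem and a fixed sample. Let $\theta^j_\tau$ be the iterates obtained with the same indices when $\Y_j$ is replaced by $\R^k$. Then
\begin{equation}\label{eq:stable}
\sum_{\tau<t}\frac{\E|\theta_\tau-\theta_\tau^j|^2}{c_\tau}\le\sum_{\tau<t}\frac1{c_\tau}\,\E\Big[8|z_{\tau,j}|^2+\frac{10}{c_\tau^2}|\Delta_{\tau,j}|^2\Big].
\end{equation}
If $\lambda^\star$ exists, then also $\sum_{\tau<t}\E|\theta_\tau-\theta^\star|^2/c_\tau\le n\,\C$.
\end{lemma}
\begin{proof}
Write $\delta$ for differences between the two runs, and let $a=u(\delta\lambda)$ and $V=\sum_{i\ne j}|\delta z_i|^2$. Since $\theta(\cdot)=u(\cdot)$ is linear,
\[
\delta\theta=(1-\gamma)a+\gamma\,u(\delta z),\qquad a^+=\delta\theta-x_i\,\delta\Delta_i .
\]
Suppose that $i\ne j$ is selected. By Eq.~\eqref{eq:normal} and monotonicity of the normal cone, $\ip{\delta\tilde z_i}{\delta P_i}\ge0$. Equivalently, $\ip{\delta\tilde z_i}{\delta\Delta_i}\le\ip{\delta\tilde z_i}{x_i^\top\delta\theta}$. Expanding the squares, we get
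\[
|a^+|^2-|\delta\theta|^2+c^2(V^+-V)\le2c\ip{\delta\tilde z_i}{\delta\Delta_i}-2\ip{\delta\Delta_i}{x_i^\top\delta\theta}\le2c\ip{\delta z_i}{x_i^\top\delta\theta}.
\]
Suppose that $i=j$. Block $j$ of the second run is zero, and the same left-hand side is at most
\[
-2\ip{\Delta_j}{x_j^\top\delta\theta}+|\Delta_j|^2=2c\ip{\delta z_j}{x_j^\top\delta\theta}-2c\ip{\tilde z_j}{x_j^\top\delta\theta}+|\Delta_j|^2 .
\]
To average over $i$, observe that
\[
|\delta\theta|^2+2\gamma\sum_i\ip{\delta z_i}{x_i^\top\delta\theta}=-|\delta\theta|^2+2(1-\gamma)\ip a{\delta\theta}\le(1-\gamma)|a|^2-\gamma|\delta\theta|^2 .
\]
Dividing by $c_\tau^2$ and using Eq.~\eqref{eq:c}, we find that $L_\tau=|a_\tau|^2/c_{\tau-1}^2+V_\tau$ satisfies
\begin{equation}\label{eq:lyap}
\E[L_{\tau+1}\mid\text{past}]\le L_\tau-\frac1{nc_\tau}\Big(|\delta\theta_\tau|^2-2|\tilde z_{\tau,j}|\,|\delta\theta_\tau|-\frac{|\Delta_{\tau,j}|^2}{c_\tau}\Big).
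\end{equation}
Now $L_0=0$, $2|\tilde z_j||\delta\theta|\le\frac12|\delta\theta|^2+2|\tilde z_j|^2$, and $|\tilde z_j|^2\le2|z_j|^2+2|\Delta_j|^2/c^2$. Summing and using $c\le1$ gives Eq.~\eqref{eq:stable}.

For the last claim, let the second run be the stationary one, $\lambda=y=z=\lambda^\star$, and include all blocks in $V$. Then Eq.~\eqref{eq:lyap} holds without the two terms involving $j$, and $L_0=\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\emph{Upper bound.} Average Eq.~\eqref{eq:stable} over $j$, and apply Lemma~\ref{lem:loo} and Lemma~\ref{lem:apriori} with $\kappa=1$. This gives
\[
\E F(\hat\theta_t)\lesssim\frac{B_t}n+\frac{Q_t}{t\,c_{t-1}^2}.
\]
The last term is at most $1/t$ in the plain case. In the accelerated case it is $O((1+s)^3/t)=O(1/t+B_t/n)$. Lemma~\ref{lem:apriori} also gives $\E F(\hat\theta_t)\le13$, and $\E F(\bar\theta_t)\le\E F(\hat\theta_t)$ by convexity.

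\emph{Training factors.} For $t\ge n$, the last claim of Lemma~\ref{lem:stable} gives the factor $O(1/B_t)$ for $\hat\theta_t$, and hence for $\bar\theta_t$. For the last iterate, use Eq.~\eqref{eq:known}.

\emph{Lower bound.} There is a universal $s_0$ such that these factors are at most $10^{-4}$ when $s\ge s_0$. In this range Theorem~\ref{thm:tradeoff}, with $p=2$, gives the lower bound $\min\{1,B_t/n\}$, and $1/t\le B_t/n$.

For $s<s_0$, let $m=\min\{t,n\}$, $d=k=1$ and $\theta^\circ=1$. Take $x=1$ with probability $1/(2m)$ and $x=0$ otherwise, with $\Y=\{x\}$. At most $m$ observations are visited, so with probability at least $\frac12$ they all vanish. The output is then $0$, and $F(0)=1/(4m)\gtrsim1/t+B_t/n$.
\end{proof}

\section{Mirror Maps: Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

\subsection{Upper bound}
Let $U$ be the number of observations not visited in the first $t$ steps. Then $\E U=n(1-1/n)^t\ge ne^{-s-1}$. Given the indices, these observations are independent of $\hat\theta_t$. Hence, by Lemma~\ref{lem:apriori} and $t\ge n$,
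\[
\E[UF(\hat\theta_t)]\le n\,\E\Fh(\hat\theta_t)\le C_\kappa .
\]
Let $C'_\kappa$ be a large constant. If $\E U\le C'_\kappa\log n$, the claim follows from $\E F(\hat\theta_t)\le13\kappa^2$. Otherwise, the Chernoff bound for the number of empty bins \citep{DR} gives $\Pr(U<\frac12\E U)\le e^{-\E U/8}\le n^{-C'_\kappa/8}$. Lemma~\ref{lem:apriori} gives $F(\hat\theta_t)\le C_\kappa n^{C_\kappa}$ almost surely. For $C_\kappa'$ large enough, we obtain $\E F(\hat\theta_t)\le2C_\kappa/\E U+1/n$, which proves (a).

\subsection{The example}
From now on $n$ is large, and the constants in $O(\cdot)$ are universal. Let
\[
N=2n,\qquad \eta=(\log n)^{-4},\qquad \eps=\frac{\eta^2}{5\sqrt n}.
\]
The coordinates are named $r$, $r'$, $w_j$, $a_T$ and $b_{j,T}$. Here $j\in\{1,\dots,N\}$, $T$ is a nonempty subset of $\{1,\dots,N\}$, and $j\in T$ in $b_{j,T}$. We call $(a_T,(b_{j,T})_{j\in T})$ the \emph{block of $T$}. The point $\theta^\circ$ has $w_j=2\eps/\eta^2$ for all $j$, $r'=2\eps\sqrt n/\eta$, and all other coordinates zero. Thus $|\theta^\circ|^2\le12n\eps^2/\eta^4\le\frac12$.

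\paragraph{Data.} An observation is given by a uniform label $j$ and an independent uniform sign $\xi$. Its matrix is $(1+\eta^2)^{-1/2}$ times the matrix with columns
\begin{equation}\label{eq:cols}
\eta\,e_{w_j};\qquad e_r+\frac{\xi\eta}{\sqrt n}\,e_{r'};\qquad e_{a_T}+\eta\,e_{b_{j,T}}\ \ (T\ni j);\qquad e_{b_{j',T}}\ \ (T\not\ni j,\ j'\in T).
\end{equation}
These columns have disjoint supports, so the matrix has operator norm $1$.

\paragraph{Mirror map.} For each $T$ and each sign $\xi$, define the closed convex set
\[
K_{T,\xi}=\{\nu:\ w_j\ge\eps\text{ for }j\in T,\quad w_j=0\text{ for }j\notin T,\quad \xi r\ge\eps\}.
\]
These sets are at distance at least $\eps$ from each other and from the origin. Fix smooth compactly supported functions $\chi_1,\chi_2$ on $\R$, with $\chi_1(a)=a$ on $[-1,1]$, $\chi_2(0)=1$, and $\chi_2=0$ on $[\frac19,\infty)$. Let
\[
\varphi(\nu)=\sum_{T,\xi}\xi\,\eps^2\,\chi_1\Big(\frac{a_T}\eps\Big)\,\chi_2\Big(\frac{d(\nu,K_{T,\xi})^2}{\eps^2}\Big).
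\]
The gradient of a squared distance to a convex set is $2$-Lipschitz, and its norm is twice the distance. Hence each term has an $O(1)$-Lipschitz gradient. The supports of the terms are at distance at least $\eps/3$ from each other, so $\nabla\varphi$ is $C_0$-Lipschitz for a universal $C_0$. The function $\varphi$ vanishes near the origin and does not depend on the coordinates $b_{j,T}$. Moreover,
\begin{equation}\label{eq:plateau}
\nabla\varphi(\nu)=\xi\eps\,e_{a_T}\qquad\text{if }\nu\in K_{T,\xi}\text{ and }|a_T|\le\eps .
\end{equation}
With $\omega_0=1/(1+C_0\eta)$, define $\psi$ through its conjugate,
\[
\psi^*(u)=\frac{\omega_0}2|u|^2+\frac\eta{\omega_0}\,\varphi(\omega_0u).
\]
This function is $1$-smooth and $\omega_0(1-C_0\eta)$-strongly convex, with minimum $0$ at the origin. So $\psi$ is $1$-strongly convex and $(1+O(\eta))$-smooth, $\psi(0)=\min\psi=0$, and $\psi(\theta^\circ)\le\frac12$.

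\subsection{The trajectory}
Let $(j_\tau,\xi_\tau)$ be the label and sign of observation $i_\tau$, and let $T_\tau=\{j_0,\dots,j_{\tau-1}\}$. Put $\nu_\tau=\omega_0u(y_\tau)$ and $\nu'_\tau=\omega_0u(\lambda_\tau)$. Eqs.~\eqref{eq:alg1}--\eqref{eq:alg2} give
\begin{equation}\label{eq:dyn}
\theta_\tau=\nu_\tau+\eta\nabla\varphi(\nu_\tau),\qquad \nu'_{\tau+1}-\nu_\tau=-\omega\sum_v v\,v^\top(\theta_\tau-\theta^\circ),
\end{equation}
where $v$ runs over the columns~\eqref{eq:cols} for $(j_\tau,\xi_\tau)$, and $\omega=\omega_0/(1+\eta^2)=1-O(\eta)$. We call $\nu'_{\tau+1}-\nu_\tau$ the \emph{increment} at step $\tau$. Lemma~\ref{lem:momentum} has two consequences for $t\le n\log n$, which let us treat both algorithms at once.
\begin{itemize}
\item[(S)] Each of $\nu_t$ and $\nu'_t$ is a sum of the past increments with deterministic weights in $[1,2\log n]$.
\item[(T)] Suppose that one coordinate satisfies $\nu'_{\tau+1}=(1-\omega)\nu_\tau+\omega k_\tau$, with $|k_\tau|\le A$, for all $\tau<t$. Then in this coordinate $\nu_t=k_{t-1}+O(\eta A)$.
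\end{itemize}
To prove (T), use $|\nu_\tau-\nu'_\tau|\le\frac2n\max_{\tau'\le\tau}|\nu'_{\tau'}|$. By induction, $|\nu'_\tau|\le2A$ and $|\nu_\tau|\le3A$. Hence $|\nu_t-k_{t-1}|\le4(1-\omega)A+4A/n$.

Let $\mathcal E$ be the event that no label is used more than $2\log^2n$ times in the first $n\log n$ steps. It does not depend on the signs. By Chernoff and union bounds, with probability $1-o(1)$ no label occurs more than $\log n$ times in the sample. Given such a sample, $\mathcal E$ fails with probability at most $Ne^{-(\log n)^2/3}$. So $\Pr(\mathcal E)=1-o(1)$.

Define $\xi'_t=\xi_{t-2}$ if $T_{t-1}=T_t$, and $\xi'_t=0$ otherwise.

\begin{lemma}\label{lem:path}
On $\mathcal E$, for $1\le t\le n\log n$ and $T=T_t$, the point $\nu_t$ lies in $K_{T,\xi_{t-1}}$ and satisfies
\[
w_j\le\eps/\eta,\qquad |r|\le3\eps,\qquad |r'|\le\eps\sqrt n,\qquad |a_T|\le2\eta\eps,\qquad |b_{j,T}|\le\eta\eps .
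\]
Moreover, $a_T=-\eta\eps\,(\xi'_t+O(\eta))$.
\end{lemma}
\begin{proof}
Assume the first sentence at all times $1\le\tau<t$. By Eq.~\eqref{eq:plateau}, $\theta_\tau=\nu_\tau+\eta\eps\,\xi_{\tau-1}e_{a_{T_\tau}}$ at these times, while $\theta_0=\nu_0=0$.

\emph{The coordinates $w_j$.} The increment is $\omega(2\eps-\eta^2w_j)\in[\eps,2\eps]$ when $j_\tau=j$, and zero otherwise. By (S), at time $t$ we have $w_j=0$ for $j\notin T$, and $\eps\le w_j\le8\eps\log^3n\le\eps/\eta$ for $j\in T$.

\emph{The coordinates $r$ and $r'$.} The residual of the second column in~\eqref{eq:cols} is $r+\xi_\tau(\eta r'/\sqrt n-2\eps)$, which is at most $6\eps$ in absolute value. By (S), at time $t$,
\[
|r'|\le2\log n\cdot t\cdot\frac{6\eps\eta}{\sqrt n}\le\eps\sqrt n .
\]
Property (T) applies to $r$ with $k_\tau=\xi_\tau(2\eps-\eta r'/\sqrt n)$, and gives $r=2\eps\xi_{t-1}+O(\eta\eps)$. Thus $|r|\le3\eps$ and $\nu_t\in K_{T,\xi_{t-1}}$.

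\emph{The block of $T$.} Let $t_0$ be the first time with $T_{t_0}=T$. Every column is either supported in this block or vanishes on it. Before $t_0$, the vectors $\theta_\tau-\theta^\circ$ and $\nu_\tau$ agree on the block. So the block of $\nu_\tau$ is zero up to and including time $t_0$. For $t_0\le\tau<t$ we have $j_\tau\in T$, and only one column meets the block. Its residual is
\begin{equation}\label{eq:res}
R_\tau=a_T+\eta\eps\,\xi_{\tau-1}+\eta\,b_{j_\tau,T},\qquad |R_\tau|\le4\eta\eps .
\end{equation}
The increment of $b_{j_\tau,T}$ is $-\omega\eta R_\tau$, so (S) gives $|b_{j,T}|\le16\eta^2\eps\log^3n\le\eta\eps$ at time $t$. Property (T) applies to $a_T$, with $k_\tau=0$ for $\tau<t_0$ and $k_\tau=-\eta\eps\,\xi_{\tau-1}-\eta b_{j_\tau,T}$ afterwards. It gives $a_T=-\eta\eps(\xi'_t+O(\eta))$, and in particular $|a_T|\le2\eta\eps$.
\end{proof}

\subsection{The testing loss}
Fix $3n\le t\le n\log n$, and let $T=T_t$ and $t_0$ be as above. On $\mathcal E$, Lemma~\ref{lem:path} and Eq.~\eqref{eq:res} give $R_\tau=\eta\eps(\xi_{\tau-1}-\xi'_\tau+O(\eta))$ for $t_0\le\tau<t$. Since $\eta\log^3n\to0$ and $\varphi$ does not depend on $b_{j,T}$, property (S) shows that this coordinate of $\theta_t$ equals
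\begin{equation}\label{eq:b}
b_{j,T}=-\omega\eta^2\eps\Big(\sum_{t_0\le\tau<t,\ j_\tau=j}H_{t,\tau}\,(\xi_{\tau-1}-\xi'_\tau)+o(1)\Big),
\end{equation}
with deterministic weights $H_{t,\tau}\ge1$ and a uniform error term. The same holds for $\theta(\lambda_t)$, with its own weights.

Let $\ell=\lfloor e^s/20\rfloor$, so that $e^s/40\le\ell\le n/20$. Call $\tau\in[t-\ell,t)$ \emph{good} if $\mathcal E$ holds and
\begin{itemize}
\item[(i)] $T_{t-\ell}=T_t$;
\item[(ii)] the label $j_\tau$ is used at no other step in $[t-\ell,t)$;
\item[(iii)] no $\tau'\in[2,t)$ satisfies both $j_{\tau'}=j_\tau$ and $i_{\tau'-2}=i_{\tau-1}$.
\end{itemize}
Condition (i) fails only if a new index is drawn in the window, which has probability at most $\ell e^{-(t-\ell)/n}\le e/20$. Condition (ii) fails with probability at most $\ell(1/n+1/N)\le3/40$. In (iii), the cases $\tau'=\tau$ and $\tau'=\tau+1$ have probability $O(1/n)$. For any other $\tau'$, the pairs $\{\tau',\tau\}$ and $\{\tau'-2,\tau-1\}$ are distinct two-element sets, so the probability is at most $1/n^2+1/(nN)$. Thus (iii) fails with probability $O(\log n/n)$, and each $\tau$ in the window is good with probability at least $\frac12$.

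Condition on the indices and the labels. This determines $t_0$ and the good steps, and leaves the signs of the $n$ observations independent and uniform. Let $\tau$ be good and $j=j_\tau$. The sum in Eq.~\eqref{eq:b} is a linear form in these signs. By (i) and (iii), the sign of observation $i_{\tau-1}$ has coefficient at least $1$. Hence the conditional expectation of $b_{j,T}^2$ is at least $\eta^4\eps^2/2$. By (ii), distinct good steps have distinct labels, so
\[
\E\sum_{j\in T}b_{j,T}^2\ge\frac{\ell\,\eta^4\eps^2}4 .
\]
A new label lies outside $T$ with probability at least $\frac12$, and its columns then include $e_{b_{j,T}}$ for all $j\in T$. Therefore $F\ge\frac15\sum_{j\in T}b_{j,T}^2$, and
\[
\min\big\{\E F(\theta_t),\ \E F(\theta(\lambda_t))\big\}\gtrsim\frac{e^s\eta^8}n=\frac{e^s}{n(\log n)^{32}}.
\]
Finally, let $t\ge4n$. This bound applies to each of $\theta_{t-n},\dots,\theta_{t-1}$, at the cost of a factor $e$. The random iterate $\hat\theta_t$ is one of them with probability at least $n/t\ge1/\log n$. This proves (b).\qed

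\end{document}
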